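\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\P}{\mathrm{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{A short proof of the infill oracle property of the adaptive Lasso for spatial point processes}
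\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coefficients of a log-linear intensity model can be selected and estimated at the same time by adding an adaptive Lasso penalty to the Poisson likelihood. Coeurjolly, Cuevas-Pacheco and Descary showed that, under infill asymptotics, this estimator is consistent, sparse and asymptotically normal. We give a short, self-contained proof of their theorem under the same assumptions. It rests on the identity $\varphi'(t)=t+\varphi(t)$ for $\varphi(t)=e^t-1-t$. Through this identity, one comparison of the criterion with its value at the true parameter bounds both the estimation error and the error made in linearizing the score. No localization, expansion at an intermediate point or argmin theorem is needed. The proof also gives the existence of the estimator and extends to a diverging number of covariates.
\end{abstract}

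\begin{keyword}
Point processes \sep Intensity function \sep Adaptive Lasso \sep Infill asymptotics.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A spatial point pattern records where events occur, for instance where trees grow in a plot or where the gaze of an observer stops on a picture. The analysis of such data usually starts by relating the intensity of events to spatial covariates through a log-linear model \citep[see e.g.][]{moller2003,baddeley2015}. When the covariates are numerous, the Poisson likelihood is regularized, often with the adaptive Lasso of \citet{zou2006}.

This situation occurs in the study of eye movements by \citet{coeurjolly2020}. They model the log-intensity as the convolution of an image with an unknown function, whose Fourier coefficients become the parameters of a log-linear model. The image being fixed, the relevant asymptotic framework is the infill one. Their Theorem~1 states that, in this framework, the estimator converges at the parametric rate, discards the null coefficients, and is asymptotically normal on the others. The aim of this paper is to prove that theorem in a simpler way.

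Such results are usually obtained by one of two routes. The first is due to \citet{fan2001} and is followed by \citet{choiruddin2018,choiruddin2023} and \citet{coeurjolly2020}. One traps a maximizer inside a small sphere, studies the signs of partial derivatives over a shrinking neighbourhood, and then expands the score. Each of the three steps has its own Taylor expansion, with a Hessian to be controlled at an unknown intermediate point. The second route is that of \citet{knight2000} and \citet{zou2006}. One finds the limit of the rescaled criterion and applies a theorem on minimizers of random functions \citep{geyer1994,hjort1993}. Sparsity then requires a separate argument with the first-order conditions.

Our proof replaces these devices by two inequalities that hold on the whole parameter space. Both involve the Bregman divergence $D$ of the likelihood. The first bounds the linearization error of the score by $D$, and the second bounds the estimation error in terms of $D$. It then suffices to bound $D$ at the estimator, which takes one line.

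The ingredients are borrowed from the non-asymptotic literature, which is the closest earlier work. Bounding $D$ from the optimality of the estimator is the usual basic inequality for the Lasso \citep[see][]{vandegeer2008,huang2012}. The two inequalities are versions, for the exponential function, of bounds for generalized self-concordant functions: see \citet[Appendix~B]{bach2014} for the first and \citet[Proposition~1]{bach2010} for the second. Our contribution is to observe that here both follow at once from $\varphi'(t)=t+\varphi(t)$, and that together they yield the whole theorem. None of the results just cited is used in the proof.

Section~\ref{sec:background} recalls the model and the estimator. Section~\ref{sec:results} states and proves the theorem, and then lets the number of covariates grow. Section~\ref{sec:discussion} collects some remarks.

\section{Background, model and estimation}\label{sec:background}

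\subsection{Background and notation}

Let $W\subset\R^d$ be compact and let $\by=(y_1,\dots,y_p)^\top:W\to\R^p$ be a measurable vector of covariates. For $\bpsi\in\R^p$, put
\[
\rho_n(\bx;\bpsi)=\theta_n\exp\{\bpsi^\top\by(\bx)\},\qquad \bx\in W,
\]
where $\theta_n>0$ is a given sequence.\footnote{The model equation of \citet{coeurjolly2020} prints $\theta_n$ for $\log\theta_n$, and their estimator is sometimes printed as an argmin. We use the reading on which their formulas for $\bS_n$ and $\bSigma_n$, and their proof, are based.} We observe on $W$ a point process $\bX_n$, not necessarily Poisson, with intensity $\rho_n(\cdot\,;\bpsi_0)$. The true parameter $\bpsi_0$ belongs to a set $\bPsi\subset\R^p$ and may depend on $n$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\nu_{\min}$ for the smallest eigenvalue of a symmetric matrix.

\subsection{Regularized estimation procedure}

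The Poisson log-likelihood and its adaptive Lasso version are
\[
\ell_n(\bpsi)=\sum_{\bx\in\bX_n\cap W}\log\rho_n(\bx;\bpsi)-\int_W\rho_n(\bx;\bpsi)\,\dd\bx,
\qquad
Q_n(\bpsi)=\theta_n^{-1}\ell_n(\bpsi)-\sum_{j=1}^p\lambda_{n,j}|\psi_j|,
\]
with $\lambda_{n,j}\ge0$. The score $\bell_n^{(1)}$ is the gradient of $\ell_n$. By Campbell's formula, $\E\,\bell_n^{(1)}(\bpsi_0)=\mathbf 0$. We set
\[
\bS_n=\int_W\by(\bx)\by(\bx)^\top\rho_n(\bx;\bpsi_0)\,\dd\bx,
\qquad
\bSigma_n=\mathrm{Var}\{\bell_n^{(1)}(\bpsi_0)\}.
\]

The function $Q_n$ is concave, and strictly so when $\bS_n$ is nonsingular. We let $\hat\bpsi$ be its maximizer over $\R^p$, with $\hat\bpsi=\mathbf 0$ if there is none. This also covers maximization over an open set $\bPsi$. Indeed, by concavity, a maximizer over $\bPsi$ is a maximizer over $\R^p$. Conversely, for fixed $\bpsi_0$, Theorem~\ref{thm:main}(i) places $\hat\bpsi$ in $\bPsi$ with probability tending to one.

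\section{Infill asymptotic results}\label{sec:results}

\subsection{Notation and main result}

Suppose that $\bpsi_0=(\bpsi_{01}^\top,\mathbf 0^\top)^\top$ with $\bpsi_{01}\in\R^s$ and $s<p$. On a bold vector, the subscripts $1$ and $2$ select the first $s$ and the last $p-s$ coordinates. On a matrix, the subscript $11$ selects the leading $s\times s$ block. Let
\[
a_n=\max_{j\le s}\lambda_{n,j},\qquad b_n=\min_{j>s}\lambda_{n,j}.
\]
The assumptions are those of \citet{coeurjolly2020}.

\begin{itemize}
\item[{[H]}] The set $\bPsi$ is open, bounded and convex, and $\by$ is bounded on $W$. Moreover,
\[
\liminf_n\nu_{\min}(\theta_n^{-1}\bS_n)>0,\qquad
\liminf_n\nu_{\min}(\theta_n^{-1}\bSigma_n)>0,\qquad
\|\bSigma_n\|=O(\theta_n),
\]
and $\bSigma_{n,11}^{-1/2}\,\bell_{n,1}^{(1)}(\bpsi_0)\stackrel{d}{\to}N(0,\mathbf I_s)$.
\end{itemize}

\begin{theorem}[\citealp{coeurjolly2020}]\label{thm:main}
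Suppose that {\rm[H]} holds and that $\theta_n\to\infty$.

(i) If $a_n=O(\theta_n^{-1/2})$, then $Q_n$ attains its maximum with probability tending to one, and $\hat\bpsi-\bpsi_0=O_\P(\theta_n^{-1/2})$.

(ii) If $a_n\sqrt{\theta_n}\to0$ and $b_n\sqrt{\theta_n}\to\infty$, then $\P(\hat\bpsi_2=\mathbf 0)\to1$ and
\[
\bSigma_{n,11}^{-1/2}\,\bS_{n,11}\,(\hat\bpsi_1-\bpsi_{01})\stackrel{d}{\to}N(0,\mathbf I_s).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\mu$ be the finite measure on $W$ with density $\exp(\bpsi_0^\top\by)$. Omitting the index $n$, put
\[
\bxi=\theta_n^{-1}\bell_n^{(1)}(\bpsi_0),\qquad
\bH=\theta_n^{-1}\bS_n=\int\by\by^\top\dd\mu,\qquad
r=\|\bxi\|+\sqrt s\,a_n .
\]
By [H], there are constants $M,\nu>0$ such that $\|\by\|\le M$ and, for large $n$, $\nu_{\min}(\bH)\ge\nu$. Also $\|\bH\|=O(1)$, because $\bpsi_0$ and $\by$ are bounded. Since $\E\|\bxi\|^2=\theta_n^{-2}\,\mathrm{tr}\,\bSigma_n=O(\theta_n^{-1})$, we have $r=O_\P(\theta_n^{-1/2})$ in both (i) and (ii). The event $\{2Mr\le\nu\}$ therefore has probability tending to one, and we work on it throughout.

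Let $\varphi(t)=e^t-1-t\ge0$. By the definition of $\ell_n$, for every $\bu\in\R^p$,
\begin{equation}\label{eq:exact}
\theta_n^{-1}\{\ell_n(\bpsi_0+\bu)-\ell_n(\bpsi_0)\}=\bu^\top\bxi-D(\bu),
\qquad\text{where } D(\bu)=\int\varphi(\bu^\top\by)\,\dd\mu .
\end{equation}
We use the identity $\varphi'(t)=t+\varphi(t)$ twice. First, it gives
\begin{equation}\label{eq:grad}
\nabla D(\bu)=\bH\bu+\bR(\bu),\qquad
\bR(\bu)=\int\by\,\varphi(\bu^\top\by)\,\dd\mu,\qquad
\|\bR(\bu)\|\le M D(\bu).
\end{equation}
Second, it integrates to $t^2=2\varphi(t)-2\int_0^t\varphi$. The convex function $\varphi$ lies below its chord from $0$ to $t$, so $2|\int_0^t\varphi|\le|t|\varphi(t)$, whence $t^2\le(2+|t|)\varphi(t)$. Taking $t=\bu^\top\by$ and integrating against $\mu$, we obtain
\begin{equation}\label{eq:lower}
\nu\|\bu\|^2\le\bu^\top\bH\bu\le(2+M\|\bu\|)\,D(\bu).
\end{equation}

(i) Consider the closed set $L=\{\bu: Q_n(\bpsi_0+\bu)\ge Q_n(\bpsi_0)\}$, which contains $\mathbf 0$. Since $\psi_{0j}=0$ for $j>s$, moving from $\bpsi_0$ to $\bpsi_0+\bu$ lowers the penalty by at most $a_n\sum_{j\le s}|u_j|\le\sqrt s\,a_n\|\bu\|$. By \eqref{eq:exact}, every $\bu\in L$ thus satisfies $D(\bu)\le r\|\bu\|$. Then \eqref{eq:lower} gives $\nu\|\bu\|\le 2r+Mr\|\bu\|\le 2r+\nu\|\bu\|/2$, so that
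\begin{equation}\label{eq:bounds}
\|\bu\|\le 4r/\nu\qquad\text{and}\qquad D(\bu)\le 4r^2/\nu\qquad\text{for all }\bu\in L.
\end{equation}
Hence $L$ is compact and the continuous function $Q_n$ attains its maximum. As $\hat\bu=\hat\bpsi-\bpsi_0$ belongs to $L$, this proves (i).

(ii) Let $\bG=\theta_n^{-1}\bell_n^{(1)}(\hat\bpsi)$. The one-sided derivatives of $Q_n$ at its maximizer, along the $j$th axis, show that
\begin{equation}\label{eq:kkt}
|G_j|\le\lambda_{n,j},\qquad\text{with equality if }\hat\psi_j\ne0 .
\end{equation}
On the other hand, \eqref{eq:exact} and \eqref{eq:grad} give
\begin{equation}\label{eq:score}
\bG=\bxi-\bH\hat\bu-\bR(\hat\bu),
\end{equation}
where $\bR(\hat\bu)=O_\P(\theta_n^{-1})$ by \eqref{eq:grad} and \eqref{eq:bounds}. Thus $\bG=O_\P(\theta_n^{-1/2})$. With probability tending to one we therefore have $\|\bG\|<b_n$, and \eqref{eq:kkt} forces $\hat\bpsi_2=\mathbf 0$. When this happens, the first $s$ rows of \eqref{eq:score} read
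\begin{equation}\label{eq:final}
\bS_{n,11}(\hat\bpsi_1-\bpsi_{01})-\bell_{n,1}^{(1)}(\bpsi_0)=-\theta_n\{\bG_1+\bR_1(\hat\bu)\}.
\end{equation}
The right-hand side is $o_\P(\theta_n^{1/2})$, since $\|\bG_1\|\le\sqrt s\,a_n$ by \eqref{eq:kkt}. Multiply by $\bSigma_{n,11}^{-1/2}$, whose norm is at most $\nu_{\min}(\bSigma_n)^{-1/2}=O(\theta_n^{-1/2})$. The conclusion follows from [H] and Slutsky's lemma.
\end{proof}

\subsection{A diverging number of covariates}

This subsection is not needed for Theorem~\ref{thm:main}. The bounds above are explicit, so they remain useful when $p$, $s\ge1$ and $\by$ depend on $n$.

\begin{proposition}\label{prop:div}
Suppose that $|y_j|\le\kappa$ for all $j$ and $n$, that $\bX_n$ has $O(\theta_n)$ points in $W$ on average, and that $\mathrm{tr}\,\bSigma_n=O(p\theta_n)$. Suppose also that the two eigenvalue conditions of {\rm[H]} hold. If
\[
sp^2/\theta_n\to0,\qquad a_n\sqrt{s\theta_n}\to0,\qquad b_n\sqrt{\theta_n/p}\to\infty,
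\]
then $\|\hat\bpsi-\bpsi_0\|=O_\P(\sqrt{p/\theta_n})$, $\P(\hat\bpsi_2=\mathbf 0)\to1$, and
\[
\bigl\|\bSigma_{n,11}^{-1/2}\{\bS_{n,11}(\hat\bpsi_1-\bpsi_{01})-\bell_{n,1}^{(1)}(\bpsi_0)\}\bigr\|=o_\P(1).
\]
\end{proposition}

\begin{proof}
We now have $M=\kappa\sqrt p$, $\mu(W)=O(1)$ and $r=O_\P(\sqrt{p/\theta_n})$. So $Mr=o_\P(1)$, and \eqref{eq:bounds} holds with probability tending to one. It gives the rate, together with $D(\hat\bu)=O_\P(p/\theta_n)$ and $M\|\hat\bu\|\le2$. By \eqref{eq:grad}, the Cauchy--Schwarz inequality and \eqref{eq:lower}, for every $j$,
\[
|R_j(\hat\bu)|\le\kappa D(\hat\bu),\qquad
|(\bH\hat\bu)_j|\le\kappa\{\mu(W)\,\hat\bu^\top\bH\hat\bu\}^{1/2}\le2\kappa\{\mu(W)D(\hat\bu)\}^{1/2}.
\]
Hence $\max_j|G_j|=O_\P(\sqrt{p/\theta_n})=o_\P(b_n)$ by \eqref{eq:score}, and sparsity follows from \eqref{eq:kkt}. The right-hand side of \eqref{eq:final} has norm at most $\theta_n\sqrt s\{a_n+\kappa D(\hat\bu)\}=o_\P(\theta_n^{1/2})$, and we multiply by $\bSigma_{n,11}^{-1/2}$ as before.
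\end{proof}

Any central limit theorem for unit linear combinations of the standardized score thus passes to the estimator. For comparison, \citet[Theorem~4.1]{choiruddin2023} treat a closely related setting, with the mean number of points in the role of $\theta_n$. They require $\max(p^4,s^2p^3)/\theta_n\to0$ and $b_n\sqrt{\theta_n/p^2}\to\infty$, with the same condition on $a_n$.

\section{Discussion}\label{sec:discussion}

The point process enters the proof only through the vector $\bxi$, and \eqref{eq:exact}--\eqref{eq:final} are statements about a single realization. Theorem~\ref{thm:main} therefore remains true for data-driven weights $\lambda_{n,j}$, with the conditions on $a_n$ and $b_n$ read in probability. For consistency and sparsity, such weights were already allowed by \citet{coeurjolly2023}.

\citet{coeurjolly2020} also state, without proof, that (i) holds for the adaptive ridge penalty $\sum_j\lambda_{n,j}\psi_j^2/2$. Moving from $\bpsi_0$ to $\bpsi_0+\bu$ lowers this penalty by at most $\sum_{j\le s}\lambda_{n,j}|\psi_{0j}u_j|\le a_n\|\bpsi_0\|\,\|\bu\|$. The proof of (i) therefore applies with $r=\|\bxi\|+a_n\|\bpsi_0\|$.

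Finally, as in the original theorem, the central limit theorem for the score is an assumption, to be checked for each class of point processes. The argument also needs $\bS_n$ to be well conditioned from below on all of $\R^p$. Designs with more covariates than points call for restricted eigenvalue conditions, such as those of \citet{huang2012}, and are not covered here.

\end{document}
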